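\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\s}{\sigma}
\newcommand{\sgn}{\mathop{\rm sign}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cH}{{\cal H}}
\newcommand{\stm}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\begin{document}

\title{Locally ground states on the cubic Bethe lattice:\\ their mean number and a ceiling on their energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $\pm1$ spin glass on a random graph of $N$ sites and connectivity three. We ask how high in energy a configuration can lie if no flip of at most $k$ spins improves it. For $k\to\infty$ with $k=o(\ln N)$, we obtain in closed form the annealed entropy of these configurations at energy densities above $-1.3$. We do the same, above $-1.27$, for the integer solutions of the zero temperature cavity equations. We deduce that, given $E>E_{th}=-1.2020\ldots$ and $k$ large enough, a typical sample has no such configuration above $E$. This ceiling also holds for the antiferromagnet. Hence, for $k$ large, every cut of a typical cubic graph which cannot be improved by moving at most $k$ vertices contains at least $90.06\%$ of the edges. The results are rigorous. Whether the ceiling is reached is left open.
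\end{abstract}

\maketitle

\section{Introduction}

The number of valleys in an energy landscape depends on the moves one allows. If only single spins may be flipped, a spin glass of finite connectivity has local minima over a wide band of energies, and most of them are destroyed by flipping a few spins together. The configurations expected to matter for the thermodynamics are the locally ground states (LGS), which resist every finite flip \cite{BM,MP}. Let us call a configuration $k$-stable if no flip of at most $k$ spins lowers its energy.

Much is known for $k=1$. The annealed entropy on random regular graphs was computed in \cite{Dean,LD}. Pagnani, Parisi and Rati\'eville \cite{PPR} treated the quenched problem by the cavity method, and rigorous results at large connectivity are in \cite{DGZ}. For general $k$, the abundance of $k$-stable states in finite dimension was proved in \cite{NS}. On the Bethe lattice the recursion of \cite{PPR} involves more and more generations as $k$ grows, and that work ends by asking how the limit $k\to\infty$ is related to the LGS counted by M\'ezard and Parisi \cite{MP} with one step of replica symmetry breaking (1RSB). A broader cavity theory, with broken supersymmetry, was developed in \cite{Rizzo,PR} and studied by population dynamics. To our knowledge, no formula for the entropy of $k$-stable configurations at large $k$ has been obtained.

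Here we look at the top of the band rather than at its bottom: how bad can a LGS be? We work with connectivity three and couplings $\pm1$, where the ground state energy density is numerically close to $-1.272$ \cite{MP,Boettcher}. Local considerations give the bound $-7/6$, that is $N/6$ frustrated bonds. This is the constant that Monien and Preis \cite{MoPr} reached by local improvements for the bisection of cubic graphs. We show that on a random graph every LGS lies much deeper, at most at $E_{th}=-1.2020\ldots$. On the way we solve the annealed problem at $k\to\infty$, $k=o(\ln N)$, for energies above $-1.3$. For the solutions of the cavity equations above $-1.27$, the dominant saddle point is not the one used in \cite{MP}.

Two ideas are borrowed. Fixed points of zero temperature message passing are optimal with respect to trees and single loops, as shown by Weiss and Freeman \cite{WF}. A first moment bound improves when one counts such fixed points instead of configurations, as is done for satisfiability and independent sets \cite{CO,DSS}. First moments restricted to locally optimal cuts appear in \cite{GL,LM}, where they exclude very good cuts. We use them to exclude bad ones.

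The paper is organized as follows. Section \ref{system} fixes the model. In section \ref{cavity} we relate $k$-stability to a system of messages with three values. In section \ref{count} we count these messages and solve the resulting variational problem. Section \ref{glass} contains the entropy and the ceiling for the spin glass, and section \ref{af} extends the ceiling to the antiferromagnet.

\section{The system under study}
\label{system}

Each of $N$ sites, with $N$ even, carries three half-bonds. The graph is obtained by pairing the $3N$ half-bonds uniformly at random, and we write $\bar e$ for the partner of $e$. Self-loops and multiple bonds are allowed. The graph is simple with probability bounded away from zero, so whatever holds with probability tending to one also holds for the uniform simple cubic graph. The Hamiltonian is
\begin{equation}
\cH(\s)=-\sum_{\{i,j\}}J_{ij}\s_i\s_j ,\qquad \s_i=\pm1,
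\end{equation}
with one term per bond. Except in section \ref{af}, the couplings are independent and uniform on $\{-1,1\}$. The average over the graph and the couplings is written $\langle\cdots\rangle$. By energy we mean $\cH/N$. We call $\cN_k(E_1,E_2)$ the number of $k$-stable configurations with energy in $[E_1,E_2]$.

For a half-bond $e$ of the bond $\{i,j\}$ we put $J_e=J_{ij}$ and $s_e=J_e\s_i\s_j$. The bond is frustrated if $s_e=-1$. Flipping a set $X$ of sites changes $\cH$ by $2\sum_{e\in\partial X}s_e$, where $\partial X$ is the set of half-bonds of $X$ whose partner is outside $X$. Stability therefore depends only on the graph and on $s$. For a fixed $\s$, the variables $s$ of different bonds are independent and uniform.

The zero temperature cavity equations \cite{MP} involve one number $v_e\in\{-1,0,1\}$ per half-bond, the message that the site of $e$ receives through $e$. They read
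\begin{equation}
\label{wp}
v_{\bar e}=J_e\sgn g_e ,
\end{equation}
where $g_e$ is the sum of the two other messages received by the site of $e$, and $\sgn 0=0$. We define the energy of a solution as $-3/2+x$, where $x$ is the fraction of sites receiving $\pm(1,1,-1)$ in some order. Equation (\ref{poly}) will justify this definition. We call $\cM(E_1,E_2)$ the number of solutions with energy in $[E_1,E_2]$.

\section{The cavity equations}
\label{cavity}

\subsection{Messages attached to a configuration}

Let $u$ assign a number $u_e$ to each half-bond. We write $H_i$ for the sum of the three numbers at site $i$, and $h_e=H_i-u_e$ if $e$ is at $i$. We say that $u$ is {\em admissible} if all $u_e\in\{-1,0,1\}$ and all $H_i\ge0$. Given $s$, a bond is {\em legal} if
\begin{equation}
\label{legal}
u_{\bar e}=\min(s_e,h_e)
\end{equation}
for both of its half-bonds $e$. A {\em certificate} of $\s$ is an admissible $u$ for which all bonds are legal.

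For $u$ admissible, we label $e$ by the pair $(u_e,\sgn h_e)$. The possible labels are
\[
A=(1,1),\quad O=(0,1),\quad I=(1,0),\quad Z=(0,0),\quad D=(-1,1),\quad D'=(1,-1),
\]
and there are six types of sites:
\begin{center}
\begin{tabular}{c|cccccc}
type & 0&1&2&3&4&5\\ \hline
messages & $(1,1,1)$&$(1,1,0)$&$(1,0,0)$&$(1,1,-1)$&$(0,0,0)$&$(1,0,-1)$\\
labels & $AAA$&$AAO$&$IOO$&$IID$&$ZZZ$&$D'ZD$\\
orderings &1&3&3&3&1&6
\end{tabular}
\end{center}
On a legal bond we have $h_e\ge-u_e\ge-s_e$. Hence Eq.~(\ref{legal}) gives $u_{\bar e}=\sgn h_e$ if $s_e=1$, while $u_{\bar e}=-1$ and $h_e\ge1$ if $s_e=-1$. The legal bonds are thus exactly
\begin{equation}
\label{pairs}
AA,\ OI,\ ZZ,\ DD'\quad\hbox{with } s=1,\qquad\qquad DD\quad\hbox{with } s=-1 .
\end{equation}
In both cases $u_{\bar e}=s_e\sgn h_e$. It follows that
\begin{equation}
\label{gauge}
v_e=\s_iu_e\qquad(e\hbox{ at site }i)
\end{equation}
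satisfies Eq.~(\ref{wp}) on every legal bond.

Let $n_j$ be the fraction of sites of type $j$. The numbers of labels per site are
\[
\ell_A=3n_0+2n_1,\quad \ell_O=n_1+2n_2,\quad \ell_I=n_2+2n_3,\quad \ell_Z=3n_4+n_5,\quad \ell_D=n_3+n_5,\quad \ell_{D'}=n_5 .
\]
For a certificate, (\ref{pairs}) forces $\ell_O=\ell_I$ and shows that $(\ell_D-\ell_{D'})N/2$ bonds are frustrated. With $x=n_3$ we get
\begin{equation}
\label{poly}
E=-\tfrac32+x,\qquad n_1+n_2=2x,\qquad n_0+n_4+n_5=1-3x .
\end{equation}
In particular $x\le1/3$, which is the bound $E\le-7/6$.

\subsection{From messages to stability}

The following lemma is the argument of \cite{WF} in our setting.

\stm{Lemma I}{Suppose that no connected subgraph with at most $k$ sites has more bonds than sites. Then every configuration which has a certificate is $k$-stable.}

The cost of a flip is additive over connected components, so let $X$ be connected with $|X|\le k$. Since $s_e\ge u_e$, it is enough to prove that $C(X)=\sum_{e\in\partial X}u_e\ge0$. Suppose that a site $i\in X$ has exactly one half-bond $e$ paired inside $X$. It contributes $h_e\ge u_{\bar e}$ to $C(X)$, so $C(X)\ge C(X\setminus i)$. Removing such sites one by one, we end with an isolated site or with a cycle. For an isolated site, $C=H_i\ge0$. For a cycle, let its $j$-th site receive $m_j$ from the preceding site and $c_j$ from outside. Equation (\ref{legal}) gives $m_{j+1}\le m_j+c_j$, and summing around the cycle gives $C=\sum_jc_j\ge0$. \hfill$\square$

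\subsection{From stability to messages}

\stm{Lemma II}{For every $\delta>0$ there is $k$ with the following property. Outside a set of graphs whose probability decays faster than any exponential of $N$, for all couplings $\pm1$, every $k$-stable configuration has an admissible $u$ with at most $\delta N$ illegal bonds.}

Fix an integer $L\ge12/\delta$, put $k=3\cdot2^L$, and let $\s$ be $k$-stable. Consider the iteration
\begin{equation}
\label{iter}
u^0_e=s_e,\qquad u^{r+1}_{\bar e}=\min(s_e,h^r_e).
\end{equation}
The map is monotone and $u^1\le u^0$, so $u^r$ is nonincreasing in $r$.

Call a site $i$ regular if its ball of radius $L$ induces a tree. In Eq.~(\ref{iter}) one chooses between stopping a flipped set at a bond and extending it to the next site. So, for $i$ regular and $r\le L$, the sum $H_i^r$ is the minimum of $\sum_{\partial X}s_e$ over the connected sets $X\ni i$ contained in the ball of radius $r$. These sets have at most $k$ sites, whence $H^r_i\ge0$. This gives $h^r_e\ge-1$ at $i$, so the messages sent by $i$ up to time $L$ lie in $\{-1,0,1\}$.

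Call a site good if it and its neighbors are regular. Each message received by a good site changes at most twice up to time $L$. Hence there is $r<L$ such that at most $6N/L\le\delta N/2$ of them change between $r$ and $r+1$. Put $u=u^r$ at the good sites and $u=1$ elsewhere. This $u$ is admissible, and a bond joining two good sites is legal if neither of its messages changes.

It remains to bound the number of sites which are not good. Each of them is within distance $L+1$ of a short cycle, meaning one of length at most $2L+1$. There are at most $(6N)^j$ possible cycles of length $j$, and $j\le N$ prescribed bonds are present with probability at most $N^{-j}$. So $m=\lceil\epsilon N\rceil$ disjoint short cycles exist with probability at most $C_L^m/m!$, which decays faster than any exponential. If they do not exist, some set of $(2L+1)m$ sites meets all short cycles, and at most $C'_L\epsilon N$ sites are not good. We conclude by taking $\epsilon$ small. \hfill$\square$

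\section{Counting the messages: an exactly solvable problem}
\label{count}

\subsection{Averaging over the disorder}

Write $N_j=n_jN$ and $L_A=\ell_AN$, and similarly for the other labels. Assume (\ref{poly}), and that the numbers of half-bonds to be paired among themselves are even. Put
\[
W=\frac{N!\;3^{N_1+N_2+N_3}\,6^{N_5}}{\prod_jN_j!}\;\frac{(L_A-1)!!\;L_O!\;(L_Z-1)!!}{(3N-1)!!}.
\]

We first count the couples made of a configuration and a certificate. By (\ref{pairs}), an admissible $u$ and a compatible pairing determine $s$. There are $2^N$ configurations, and each has this $s$ with probability $2^{-3N/2}$. The mean number of couples is therefore
\begin{equation}
\label{c1}
2^{-N/2}\,W\,\frac{L_D!}{N_3!}\,(N_3-1)!! .
\end{equation}

We next count the solutions of Eq.~(\ref{wp}). Each of the 27 triples of messages is, up to a global sign, of one of the six types. This sign doubles the number of choices for types 0 to 3. Labels are now defined up to a sign, so $D$ and $D'$ merge. Equation (\ref{wp}) can hold in both directions only on bonds $AA$, $OI$, $DD$ and $ZZ$. It fixes the coupling in the first three cases and leaves it free in the last. Again $\ell_O=\ell_I$, and the mean number of solutions is
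\begin{equation}
\label{c2}
2^{N-N_4-N_5}\;2^{-(3N-L_Z)/2}\;W\,(N_3+2N_5-1)!! .
\end{equation}

Let $\Lambda(z)=z\ln z$. By Stirling's formula, (\ref{c1}) and (\ref{c2}) equal $e^{N\phi_1}$ and $e^{N\phi_{1/2}}$ up to polynomial factors, where
\begin{align}
\phi_1&=K+\Lambda(x+n_5)-\tfrac12\Lambda(x),\qquad
\phi_{1/2}=K+\tfrac12\Lambda(x+2n_5)+\tfrac12(n_4-n_5)\ln2,\label{phi}\\
K&=-\sum_{j=0}^5\Lambda(n_j)+3x\ln3+n_5\ln6+\tfrac12\Lambda(\ell_A)+\Lambda(\ell_O)+\tfrac12\Lambda(\ell_Z)-\tfrac12\ln54 .\nonumber
\end{align}
The index $\theta\in\{1,1/2\}$ will let us treat the two problems together. We call $\Phi_\theta(x)$ the maximum of $\phi_\theta$ under the constraints (\ref{poly}). It is continuous on $[0,1/3]$.

{\em Defects.} Suppose that $j\le\delta N$ bonds may violate the equations. We choose their half-bonds in at most $\binom{3N}{2j}$ ways and pair them in $(2j-1)!!$ ways, with no condition on their couplings. The number of remaining labels of each kind changes by at most $2j$. There are still $3N/2$ bonds in all, so the terms in $N\ln N$ cancel as before, and (\ref{poly}) holds up to $O(\delta)$. Since $\Lambda$ is uniformly continuous on $[0,3]$, the exponent of the mean number, for $x$ within $O(\delta)$ of a closed interval, exceeds the maximum of $\Phi_\theta$ on that interval by at most a quantity which vanishes with $\delta$.

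\subsection{Finding the global maximum}

The functions $\phi_\theta$ contain convex terms, so finding a stationary point is not enough. Fix $x<1/3$, with
\begin{equation}
\label{range}
x>1/5\quad\hbox{if }\theta=1,\qquad\qquad x\ge0.23\quad\hbox{if }\theta=1/2 .
\end{equation}
Put $\gamma(z)=\frac38z(1-z^2)$. At fixed $x$, $\phi_\theta$ is the sum of a function of $(n_0,n_1,n_2)$ and a function of $(n_4,n_5)$. We maximize in three steps.

(i) Fix $n_0>0$ and vary $n_1$, with $n_2=2x-n_1$. The derivative is $\ln[n_2\ell_A/(n_1\ell_O)]$. It has the sign of $3n_0n_2-n_1^2$, which changes once, from positive to negative. The maximum is at
\begin{equation}
\label{para}
(n_0,n_1,n_2)=\frac{x}{\gamma(a)}\Big(a^3,\ \tfrac32a^2(1-a),\ \tfrac34a(1-a)^2\Big),
\end{equation}
where $a\in(0,1)$ is defined by $n_0/x=\frac83a^2/(1-a^2)$ and increases with $n_0$. At this point $\ell_A=3a^2x/\gamma(a)$ and $\ell_O=\frac32a(1-a)x/\gamma(a)$. The derivative of the maximum with respect to $n_0$ is
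\begin{equation}
\label{mu}
\tfrac12+\tfrac32\ln\ell_A-\ln n_0=\mu(a),\qquad \mu(z)\equiv\tfrac12+\tfrac12\ln\frac{27x}{\gamma(z)} .
\end{equation}

(ii) Fix $\nu=n_4+n_5>0$ and vary $n_5$. The derivative is $\ln[6n_4(\theta x+n_5)/(n_5\ell_Z)]$. It has the sign of $6\theta xn_4/n_5^2+3n_4/n_5-1$, which decreases from $+\infty$ to $-1$. The maximum is at
\begin{equation}
\label{parb}
(n_4,n_5)=\frac{\theta x}{8\gamma(b)}\Big((1-b)^3,\ 3(1-b)^2(1+b)\Big),
\end{equation}
where $b\in(0,1)$ is defined by $\nu/x=\frac{2\theta}3\big[\frac2{b(1+b)}-1\big]$ and decreases with $\nu$. At this point $\ell_Z=\frac34(1-b)^2\theta x/\gamma(b)$ and $\theta x+n_5=\theta x/b$. The derivative of the maximum with respect to $\nu$ is $\frac12+\frac32\ln\ell_Z-\ln n_4-\frac12\ln\theta=\mu(b)$.

(iii) The last constraint, $n_0+\nu=1-3x$, becomes
\begin{equation}
\label{curve}
\frac3x=1-2\theta+\frac8{1-a^2}+\frac{4\theta}{b(1+b)} .
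\end{equation}
As $n_0$ grows from $0$ to $1-3x$, both $a$ and $b$ increase, $a$ starting from $0$ and $b$ ending at $1$. Along this curve the derivative is $\mu(a)-\mu(b)$, which has the sign of
\begin{equation}
\label{factor}
\gamma(b)-\gamma(a)=\tfrac38\,(b-a)\,(1-a^2-ab-b^2).
\end{equation}

Under (\ref{range}) the curve never meets the diagonal $a=b$. For $\theta=1$, a point of the diagonal has $3/x=4/[b(1-b)]-1\ge15$. For $\theta=1/2$ it has $x=3b(1-b^2)/(2+6b)$, which is less than $0.23$ because $1.62\,b-3b^3\le1.08\sqrt{0.18}<0.46$. So $b>a$ all along. The last factor of (\ref{factor}) decreases from a positive to a negative value. The global maximum is therefore the unique point of the curve on the arc
\begin{equation}
\label{arc}
a^2+ab+b^2=1,\qquad 0<a<b .
\end{equation}

Let us compute its value. On the arc $\gamma(a)=\gamma(b)$, and we put $R=\gamma(b)/x$. By stationarity we may differentiate in $x$ at fixed $n_1,n_4,n_5$, which gives
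\[
\Phi_\theta'(x)=3\ln(3n_0)-2\ln n_2+4\ln\ell_O-\tfrac92\ln\ell_A-\tfrac12\ln x-\theta\ln b
=-\tfrac12\ln\frac{b^{1+2\theta}(1-b^2)}{8a^4}.
\]
Now multiply all the $n_j$ by $\tau$, and differentiate $f=\phi_\theta+\frac12\ln54$ at $\tau=1$. From Eq.~(\ref{phi}) the result is $f+\frac12$. From the partial derivatives found above it is $\mu(a)+x\Phi'_\theta$. Hence $\Phi_\theta=-\frac12\ln(2R)+x\Phi'_\theta$, and we have proved the following.

\stm{Lemma III}{For $x<1/3$ in the range (\ref{range}),
\begin{equation}
\label{main}
\Phi_\theta(x)=-\tfrac12\ln(2R)-\tfrac x2\ln\lambda,\qquad \Phi'_\theta(x)=-\tfrac12\ln\lambda ,
\end{equation}
where $(a,b)$ lies on the arc (\ref{arc}) and
\begin{equation}
\label{xRl}
R=a^3+\tfrac98b(1-b^2)+\tfrac\theta4(1-b)^2(2+b),\qquad x=\frac{3b(1-b^2)}{8R},\qquad \lambda=\frac{b^{2\theta}(1-a^2)}{8a^3}.
\end{equation}}

When $a$ decreases to $0$ along the arc, $b$ increases to $1$. Then $\lambda$ increases, and by (\ref{curve}) $x$ increases to $1/3$. So $\Phi_\theta$ is strictly concave in the range (\ref{range}). Letting $a\to0$ gives $\Phi_\theta(1/3)=\frac12\ln\frac89$.

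\section{The binary spin glass}
\label{glass}

We put $S(E)=\Phi_1(E+\frac32)$ and $\Sigma(E)=\Phi_{1/2}(E+\frac32)$. Some values of Eq.~(\ref{main}) are:
\begin{center}
\begin{tabular}{c|cc|cc}
$a$ & $E$ & $S(E)$ & $E$ & $\Sigma(E)$\\ \hline
0.5 & $-1.2759$ & 0.0148 & $-1.2605$ & $0.0054$\\
0.4 & $-1.2423$ & 0.0256 & $-1.2293$ & $0.0099$\\
0.3 & $-1.2141$ & 0.0196 & $-1.2042$ & $0.0014$\\
0.2 & $-1.1917$ & 0.0009 & $-1.1853$ & $-0.0160$
\end{tabular}
\end{center}

\subsection{The annealed entropy}

\stm{Theorem I}{Let $k=k(N)\to\infty$ with $k=o(\ln N)$. For $-13/10<E_1<E_2\le-7/6$,
\[
\lim_{N\to\infty}\frac1N\ln\langle\cN_k(E_1,E_2)\rangle=\max_{[E_1,E_2]}S,
\]
with $S$ given by Eqs.~(\ref{main}) and (\ref{xRl}) at $\theta=1$. For $E_1>-7/6$ the limit is $-\infty$.}

The upper bound follows from Lemma II and the count with defects. The exceptional graphs do not contribute, since each has at most $2^N$ configurations. The last assertion follows in the same way from $x\le1/3+O(\delta)$.

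For the lower bound there is a difficulty: one configuration may have exponentially many certificates. We show that this does not affect the maximum found above.

Fix $E\in(E_1,E_2)$, and let $n$ be the corresponding maximizer of $\phi_1$. All its components are positive. Choose even integers $N_j=n_jN+O(1)$ with sum $N$ and $N_1+N_2=2N_3$. Consider the uniform law on the triples (graph, $s$, $u$) in which $u$ is a certificate with these numbers of types. Given $u$, the pairing is uniform among those allowed by (\ref{pairs}).

First, a typical triple is $k$-stable. Each label occurs a number of times of order $N$, so $j\le k+1$ prescribed bonds are present with probability at most $(C/N)^j$. A connected subgraph with $j$ sites and more than $j$ bonds contains a spanning tree and two more bonds. These can be chosen in at most $(CN)^j$ ways. The hypothesis of Lemma I thus fails with probability at most $\sum_{j\le k}(CN)^j(C/N)^{j+1}$, which tends to zero since $k=o(\ln N)$.

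Second, in a typical triple $u$ can almost be recovered from the graph and $s$, by running the iteration (\ref{iter}). By monotonicity, $u\le u^r\le s$ for all $r$. Call a half-bond {\em open} if its label is $I$, $Z$ or $D'$. If $e$ is not open then $u_{\bar e}=s_e$, so $u^r_{\bar e}=u_{\bar e}$ for all $r$. By induction, $u^r_{\bar e}\ne u_{\bar e}$ requires a chain of open half-bonds $e=e_0,e_1,\dots,e_r$, in which $\bar e_{j+1}$ is one of the two other half-bonds at the site of $e_j$.

For fixed $r$ and $N\to\infty$, the chains issued from a random open half-bond form a branching process, as one sees by revealing the pairing bond by bond. Its law is read from Eqs.~(\ref{para}) and (\ref{parb}):
\begin{itemize}
\item An $I$ lies on a site of type 2 with probability $n_2/\ell_I=(1-a)/2$, and otherwise on a site of type 3.
\item A $Z$ lies on a site of type 4 with probability $3n_4/\ell_Z=(1-b)/2$, and otherwise on a site of type 5. A $D'$ always lies on a site of type 5.
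\item The partner of an $O$ is an $I$, and that of a $Z$ is a $Z$. The partner of a $D$ is a $D'$ with probability $n_5/(x+n_5)=1-b$. No other partner is open.
\end{itemize}
In the order $I,Z,D'$, the matrix of mean numbers of children is
\begin{equation}
\begin{pmatrix}1-a&0&(1+a)(1-b)/2\\ 0&1-b&(1-b^2)/2\\ 0&1&1-b\end{pmatrix}.
\end{equation}
Its eigenvalues are $1-a$ and $1-b\pm\sqrt{(1-b^2)/2}$. On the arc (\ref{arc}) we have $b^2>1/3$, so they are all less than one in modulus.

Given $\epsilon>0$, we can therefore fix $r$ so that the mean number of chains of length $r$ is less than $\epsilon N/4$ for large $N$. By Markov's inequality, at least half of the triples are $k$-stable and have $u=u^r$ outside at most $\epsilon N$ half-bonds. Since $u^r$ is a function of the graph and $s$, a couple (graph, $s$) occurs in at most $\sum_{j\le\epsilon N}\binom{3N}j3^j$ of these triples. So $\langle\cN_k\rangle$ is at least one half of (\ref{c1}) divided by this sum. We let $N\to\infty$, then $\epsilon\to0$, and optimize over $E$. \hfill$\square$

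\medskip
The same proof applies if $N\to\infty$ first and $k\to\infty$ afterwards. Numerically, $S$ is positive between $-1.297$ and $-1.191$. Its maximum is $0.0257$, at $E=-1.239$. For single flips the maximum is $\frac12\ln\frac85=0.235$ \cite{Dean}.

\subsection{The ceiling}

The upper zero of $S$ already bounds the energy of the LGS of a typical sample. This bound is wasteful, because flips of zero cost produce many configurations from a single one. It is better to count the solutions of the cavity equations. Summing (\ref{c2}) over the polynomially many values of the $N_j$, we obtain at once:

\stm{Theorem II}{For $-1.27\le E_1<E_2\le-7/6$,
\[
\lim_{N\to\infty}\frac1N\ln\langle\cM(E_1,E_2)\rangle=\max_{[E_1,E_2]}\Sigma,
\]
with $\Sigma$ given by Eqs.~(\ref{main}) and (\ref{xRl}) at $\theta=1/2$.}

For $\theta=1/2$ one has $2R=\frac12+2a-\frac b2$ on the arc. At $(a,b)=(\frac37,\frac57)$ we find $2R=1$, $x=\frac{90}{343}$ and $\lambda=\frac{25}{27}$, so that $\Sigma=\frac{45}{343}\ln\frac{27}{25}>0$. Since $\Sigma$ is concave and $\Sigma(-7/6)<0$, it has exactly one zero to the right of this point. We call this zero $E_{th}$. Numerically $E_{th}=-1.2020\ldots$, at $a\simeq0.290$.

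A bound which can be checked by hand comes from the tangent at $(a,b)=(\frac{13}{43},\frac{35}{43})$:
\begin{equation}
\label{tangent}
2\,\Phi_{1/2}(x)\le\ln\frac{43}{30}-x\ln\frac{7350}{2197}<0.36001-1.2076\,x .
\end{equation}
The right hand side is negative at $x=0.2982$, so $E_{th}<-1.2018$.

\stm{Theorem III}{For every $E>E_{th}$ there are $k$ and $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every $k$-stable configuration has energy less than $E$.}

We may assume $E\le-7/6$. Take $\delta$ small, and $k$ as in Lemma II. Suppose that the graph is not exceptional and that $\s$ is $k$-stable with energy at least $E$. Equation (\ref{gauge}) then gives messages $v$ which satisfy Eq.~(\ref{wp}) outside at most $\delta N$ bonds, with $n_3\ge E+\frac32-O(\delta)$. The maximum of $\Sigma$ on $[E,-7/6]$ is $\Sigma(E)<0$. By the count with defects, the mean number of such $v$ is at most $e^{N\Sigma(E)/2}$ for $\delta$ small and $N$ large. Markov's inequality concludes the proof. \hfill$\square$

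\medskip
Any descent which stops only at $k$-stable configurations therefore ends below $E$, whatever its starting point and the order of its moves. Moreover, between $E_{th}$ and the upper zero of $S$, the mean number of LGS is exponentially large while a typical sample has none.

\subsection{Comparison with the 1RSB computation}

Equation (\ref{factor}) shows a second family of stationary points, $a=b$, whose values are also given by Eqs.~(\ref{main}) and (\ref{xRl}). For $\theta=1/2$ this is the site-independent 1RSB solution of \cite{MP}. Its probability of a zero message is $(1-b)/(1+3b)$, and its reweighting parameter is $-\frac12\ln\lambda$. At $b=1/3$ one recovers the replica symmetric energy $-23/18$. The physical branch extends from $-1.2723$ to $-1.2704$, with a complexity below $10^{-3}$.

As we saw in step (iii), this family has no point with $E\ge-1.27$. Nevertheless $\Sigma$ goes on to reach $0.0101$, near $E=-1.235$. At the annealed level, neither the $k$-stable configurations nor the solutions of the cavity equations stop where the 1RSB curve stops. This is reminiscent of the breaking of supersymmetry in \cite{Rizzo,PR}. Those works keep continuous fields in addition to the integer messages, and we do not claim that the two counts coincide.

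\section{The antiferromagnetic case}
\label{af}

Let now $J_{ij}=-1$ on every bond. A configuration is a cut of the graph, and the fraction of edges in the cut is $1-x/3$.

\stm{Theorem IV}{Theorem III holds for the antiferromagnet, with the same $E_{th}$. In particular there is $k$ such that, with probability tending to one, every cut of a random cubic graph which cannot be improved by moving at most $k$ vertices contains a fraction at least $0.9006$ of the edges.}

Lemma II holds for all couplings. So we only have to show that the exponent of the mean number of solutions of Eq.~(\ref{wp}) is still at most $\phi_{1/2}$. Defects are then handled by continuity, as before.

Give each site of type $j\le3$, and its three half-bonds, the sign of the sum of its messages. Let $m_j$ be the mean of this sign over the sites of type $j$. On a site of type 5, give each of the two half-bonds of class $D$ the sign of $g_e$, so that there is one of each sign. With $J=-1$, Eq.~(\ref{wp}) requires opposite signs on the bonds $AA$ and $OI$, and equal signs on the bonds $DD$. The mean sign $m$ of the $O$ half-bonds therefore satisfies
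\begin{equation}
\label{mm}
\ell_Om=n_1m_1+2n_2m_2=-(n_2m_2+2xm_3).
\end{equation}
Put
\[
\psi(m)=\tfrac12\Lambda(1+m)+\tfrac12\Lambda(1-m)=\sum_{p=2,4,\dots}\frac{m^p}{p(p-1)} .
\]
We repeat the count (\ref{c2}). The signs of the sites of type $j$ contribute $n_j[\ln2-\psi(m_j)]$ in place of $n_j\ln2$. The factor $1/2$ per bond is replaced by the restriction on the pairings. The exponent becomes $\phi_{1/2}+\Delta$, with
\begin{equation}
\Delta=\ell_O\,\psi(m)+\frac{x+2n_5}2\,\psi\Big(\frac{xm_3}{x+2n_5}\Big)-\sum_{j=0}^3n_j\psi(m_j).
\end{equation}
The bonds $AA$ add nothing to $\Delta$, since their two signs must be equally frequent.

By convexity, the second term of $\Delta$ is at most $\frac x2\psi(m_3)$. For the first term, we average the two expressions in (\ref{mm}) with weights $3/4$ and $1/4$:
\[
\ell_Om=\tfrac34n_1m_1+\tfrac54n_2m_2-\tfrac x2m_3 .
\]
Let $p\ge2$ be even and $q=p/(p-1)\le2$. Since $x/2=(n_1+n_2)/4$, we have
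\[
(\tfrac34)^qn_1+(\tfrac54)^qn_2+\tfrac x2\le n_1+\tfrac{29}{16}n_2\le\ell_O .
\]
H\"older's inequality with weights $n_1,n_2,x/2$ then gives $\ell_Om^p\le n_1m_1^p+n_2m_2^p+\frac x2m_3^p$. Summing over $p$,
\[
\ell_O\psi(m)\le n_1\psi(m_1)+n_2\psi(m_2)+\tfrac x2\psi(m_3).
\]
As $n_3=x$, we get $\Delta\le0$. The value $0.9006=1-0.2982/3$ comes from Eq.~(\ref{tangent}). \hfill$\square$

\medskip
This is not a new bound on the maximum cut, for which the fraction $0.912$ is known (see \cite{Farhi,MRS}). It is a guarantee on the {\em worst} locally optimal cut, and it improves on the fraction $8/9$ given by $x\le1/3$. For comparison, it exceeds the value $0.8971$ reached by the quantum approximate optimization algorithm at depth 17 \cite{Farhi}.

\section{Conclusion}

For connectivity three and couplings $\pm1$, the count of $k$-stable configurations simplifies as $k\to\infty$. All the stability conditions reduce to six types of sites. In the range of energies considered, the annealed entropy is parametrized by an arc of ellipse. The count of the cavity solutions then confines the LGS of a typical sample to energies at most $-1.2020\ldots$, within $6\%$ of the numerical ground state energy.

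On the quenched side we have proved upper bounds only. We do not know whether typical samples have LGS up to $E_{th}$. A second moment computation for the solutions of Eq.~(\ref{wp}) would be the natural way to try to show it. Our lower bound on the mean number also stops at $k=o(\ln N)$, beyond which flips containing several loops become possible. The ceiling itself holds for all larger $k$.

\end{document}
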